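# The Implicit Prior of BOPE: Greedy Selection Between Bernoulli Streams, With Application to Text Analysis and Recommender Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The BOPE algorithm for MAP estimation keeps two random reweightings of the likelihood and the prior, computes a Frank–Wolfe step for each, and takes the better step. We ask which objective its output maximizes. Near a nondegenerate maximizer on the simplex, we show that greedy selection combines the two normalized gradient errors by a coordinatewise minimum. Under explicit conditions on the Hessian, this determines the iterate almost surely up to $O(\log t/t)$. The resulting implicit prior is tent-shaped, and in general it is not a reweighting of the likelihood and the prior. We obtain a non-Gaussian limit law and its bias in closed form. For latent Dirichlet allocation the expansion holds when every active topic has purity above $1/2$, and this constant is sharp. The second reweighting can divide the asymptotic risk by at most $(1/2-1/\pi)^{-1}\approx5.5$, and can multiply it by an arbitrarily large factor.

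**INDEX TERMS** Bernoulli randomness, Frank–Wolfe, implicit regularization, limit law, topic models.

## I. INTRODUCTION

A Maximum a Posteriori (MAP) estimate solves

$$\max_{x\in\Omega}\ [f(x)=g_1(x)+g_2(x)],\tag{1}$$

where $g_1$ is a log-likelihood and $g_2$ is a log-prior. Bui, Vu, Nguyen and Than [1] proposed BOPE for this problem. It maintains two independent running averages, which we call *streams*. Each term of a stream is $G_1=g_1/p$ with probability $p$, and $G_2=g_2/(1-p)$ otherwise. Each stream proposes a Frank–Wolfe step, and the step with the larger value of $f$ is taken.

Theorem 2 of [1] writes each stream as $f$ plus a vanishing multiple of $G_1-G_2$, and interprets that term as an implicit prior. This describes the two inputs of the selection. We ask: **which implicit prior does the output obey?**

There is an obvious guess. If both streams overweight the same term, BOPE should follow the more accurate one. If they err in opposite directions, then $f$ is a convex combination of them, and comparing values of $f$ should cancel the noise. Under our conditions, the first half of this guess is right. The second half is wrong as soon as the gradient of $g_2$ takes three different values on the active coordinates.

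This paper makes the following contributions.

- We find the implicit prior, for any number of streams and any finite sampling scheme. The formula can fail only if an active coordinate goes unselected for a long time, and we give two conditions that exclude this.
- We derive the limit law of BOPE. Both streams are asymptotically unbiased, but the output has an explicit bias at scale $t^{-1/2}$.
- For topic models, we find a sharp threshold for the validity of the formula. We also show that BOPE can be arbitrarily less efficient than either of its streams run alone.

*Organization:* Section II reviews earlier work. Section III states the general results. Sections IV and V treat the two applications of [1], and Section VI concludes. The main proofs are in the appendices.

## II. RELATED WORK

The one-stream method with $p=1/2$ is OPE, due to Than and Doan [2]. It is a form of online Frank–Wolfe [3]. The use of two stochastic sequences goes back to [4]. We do not rely on the convergence statements of these papers or of [1].

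For one stream, Lafond, Wai and Moulines [5] prove an $O(\log^2t/t)$ bound on the objective error, assuming strong concavity, an interior optimum and step size $2/(t+1)$. Yu, Henderson and Pasupathy [6] prove a Gaussian limit for the estimated objective value in a stochastic Frank–Wolfe method. Gaussian limits for the solution itself are known, under regularity conditions, for exact sample-average maximizers [7] and for variants of dual averaging [8].

Upper bounds proved by a one-step ascent inequality extend to BOPE, because its step is at least as good as either proposal. They cannot tell whether selection helps over many steps. We know of no earlier result that identifies its effect in several dimensions.

We borrow two ideas. Frank–Wolfe with step size $1/t$ becomes a herding recursion after rescaling [9], [10]. Also, priority rules can destabilize a queueing network [11], and looking back to the last service of a class is a standard device in that subject.

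Algorithm 1 is the general scheme that we study. BOPE is the case $m=2$ with $\mathcal G=\{G_1,G_2\}$.

**Algorithm 1** Greedy selection among $m$ streams

> **Input:** a simplex $\Omega$ with vertices $v_1,\dots,v_K$, a point $x_1\in\Omega$, and a distribution with mean $f$ on a finite family $\mathcal G$ of functions.
>
> For $t=1,2,\dots$:
> 1. For each $i\le m$, draw $f_t^i$ independently from this distribution and set $F_t^i=\frac1t\sum_{h\le t}f_h^i$. The first terms $f_1^i\in\mathcal G$ may be prescribed.
> 2. Stream $i$ proposes an index $k$ maximizing $\langle\nabla F_t^i(x_t),v_k\rangle$.
> 3. Select a proposed index $k_t$ maximizing $f(x_t+(v_k-x_t)/t)$.
> 4. Set $x_{t+1}=x_t+(v_{k_t}-x_t)/t$.
>
> Ties are broken arbitrarily.

## III. THE IMPLICIT PRIOR OF GREEDY SELECTION

As in [2], let $\Omega=\{x\in\mathbb R^K:x_k\ge\varepsilon,\ \sum_kx_k=1\}$, with $0\le\varepsilon<1/K$. The vertex $v_k$ has all coordinates equal to $\varepsilon$ except the $k$th. The functions in $\mathcal G$ are $C^3$ near $\Omega$.

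Fix $x^*\in\Omega$ whose *active set* $S=\{k:x_k^*>\varepsilon\}$ has at least two elements. Write

$$x^*=\sum_{k\in S}w_kv_k,\qquad A=-\nabla^2f(x^*),\qquad V=\Big\{y:\ y_k=0\text{ off }S,\ \sum_ky_k=0\Big\},$$

where $w_k=(x_k^*-\varepsilon)/(1-K\varepsilon)$. We assume throughout that $x^*$ is a *regular maximizer*:

- for some $\nu$, we have $\partial_kf(x^*)=\nu$ on $S$ and $\partial_kf(x^*)<\nu$ off $S$;
- $A$ is positive definite on $V$.

For $c\in\mathbb R^S$, let $Jc$ be the unique $y\in V$ for which $(Ay)_k-c_k$ is constant on $S$. Adding a small linear term $\langle c,x\rangle$ to $f$ moves the maximizer by $Jc$, to first order. The kernel of $J$ consists of the constant vectors. Put

$$\|c\|_*^2=\langle c,Jc\rangle=\max_{y\in V\setminus\{0\}}\frac{\langle c,y\rangle^2}{y^\top Ay}.\tag{2}$$

Let $\Gamma$ be the event $x_t\to x^*$. It has probability one when $f$ is strictly concave (Appendix A). Constants in almost sure $O(\cdot)$ bounds may be random.

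Write $\nabla_S$ for the gradient restricted to $S$, and $\wedge$ for the coordinatewise minimum. Define the error of stream $i$, its normalization, and the combined penalty by

$$e_t^i(x)=t\,\nabla_S(F_t^i-f)(x),\qquad P(e)_k=\max_{l\in S}e_l-e_k,\qquad\tau_t=\bigwedge_{i=1}^mP\big(e_t^i(x^*)\big).\tag{3}$$

Finally, let $\ell_t$ be the least $\ell$ such that every index of $S$ occurs among $k_{t-\ell},\dots,k_{t-1}$.

**Theorem 1 (Implicit prior).** *Almost surely on $\Gamma$,*

$$x_t=x^*-\frac{J\tau_t}{t}+O\Big(\frac{\ell_t+\log t}{t}\Big).\tag{4}$$

Up to this remainder, $x_t$ is the local maximizer of $f(x)-\langle\tau_t,x\rangle/t$. The main term is typically of size $t^{-1/2}$. It dominates unless an active coordinate is starved for about $\sqrt t$ iterations or longer.

To bound $\ell_t$, let $B_{jk}=(A(v_k-x^*))_j$ for $j,k\in S$. This measures how much selecting $k$ lowers the $j$th partial derivative. Consider two conditions.

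**(H1)** For some constants $c_k$, the entries $B'_{jk}=B_{jk}+c_k$ are nonnegative and
$$\min_jB'_{jj}w_j>\max_j\sum_{k\ne j}B'_{jk}w_k.$$

**(H2)** For some positive probability vector $\omega$ on $S$, we have $B_{jk}<\sum_l\omega_lB_{lk}$ whenever $j\ne k$.

Both conditions survive small perturbations of $A$. If $A$ is diagonal on $S$ with positive entries, then (H2) holds with $\omega_k\propto1/A_{kk}$, since the weighted sum is zero and $B_{jk}<0$.

**Theorem 2 (No starvation).** *Under (H1) or (H2), $\ell_t=O(\log t)$ almost surely on $\Gamma$. The remainder in (4) is then $O(\log t/t)$.*

We now specialize to Bernoulli streams. Let

$$d=\nabla_Sg_2(x^*),\qquad a_k=d_k-\min d,\qquad b_k=\max d-d_k,\qquad\sigma^2=\frac1{p(1-p)}.$$

Set $\psi(z)=zb$ for $z\ge0$, and $\psi(z)=|z|a$ for $z<0$. Let $Z_t^i=\sigma^2(tp-\#\{h\le t:f_h^i=G_1\})$. Then

$$t(F_t^i-f)=Z_t^i\,\big(g_2-(1-p)f\big).\tag{5}$$

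Hence $P(e_t^i(x^*))=\psi(Z_t^i)$, and for BOPE $\tau_t=\psi(Z_t^1)\wedge\psi(Z_t^2)$.

If the two signs agree, $\tau_t$ is the penalty of the more accurate stream. If $Z_t^1<0<Z_t^2$, then

$$\tau_{t,k}=\min\big\{|Z_t^1|\,(d_k-\min d),\ Z_t^2\,(\max d-d_k)\big\},\tag{6}$$

which is a tent-shaped function of $d_k$. The reason is that at $x^*$ each stream proposes only an extreme of $d$. An intermediate coordinate must lose mass before either stream will propose it.

**Theorem 3 (Limit law and bias).** *Assume (H1) or (H2), and $\Pr(\Gamma)>0$. Let $X,Y$ be independent standard normal variables. Conditionally on $\Gamma$, BOPE satisfies*

$$\sqrt t\,(x_t-x^*)\ \Rightarrow\ \xi=-\sigma J\big(\psi(X)\wedge\psi(Y)\big),\tag{7}$$

$$\mathbb E\xi=\frac{Jh}{\sqrt{2\pi p(1-p)}},\qquad h_k=\sqrt{a_k^2+b_k^2}.\tag{8}$$

*If $d$ takes at least three values, then $\mathbb E\xi\ne0$, and $\xi$ lies outside the line $\mathbb RJd$ with probability $1/2$.*

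A small reweighting of $g_1$ and $g_2$ moves the maximizer along $\mathbb RJd$, to first order. So no reweighting, even a random one, reproduces (7). On average the implicit prior rewards the two extremes of $d$, where $h$ is largest. Its strength is smallest at $p=1/2$.

To compare methods, suppose that $d$ is not constant, and define the *risk*

$$R_m=\mathbb E\,\|\psi(X_1)\wedge\dots\wedge\psi(X_m)\|_*^2$$

with independent standard normal $X_i$. The proof of (7) applies to any $m$, and $\sigma^2R_m$ is the corresponding value of $\mathbb E\,\xi^\top A\xi$. For interior $x^*$, the limit law of $t(f(x^*)-f(x_t))$ therefore has mean $\sigma^2R_m/2$. Averaging the $m$ streams into a single stream gives risk $R_1/m$.

**Theorem 4 (Efficiency).** *We have $R_2/R_1\ge\frac12-\frac1\pi$, with equality exactly when $d$ takes two values. If $A$ is diagonal on $S$ with positive entries, then $R_2/R_1\le1-\frac1\pi$. For a fixed problem, $R_m=O(m^{-2})$.*

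**TABLE 1.** Limit laws under (H1) or (H2), for nonconstant $d$.

| Method | Law | Mean | Risk relative to one stream |
|---|---|---|---|
| One stream | Gaussian | $0$ | $1$ |
| Two streams, averaged | Gaussian | $0$ | $1/2$ |
| BOPE | Non-Gaussian, (7) | (8) | At least $1/2-1/\pi$; unbounded above (Theorem 6) |

## IV. CASE STUDY 1: APPLICATION TO TEXT ANALYSIS

### A. THE MAP PROBLEM IN TOPIC MODELS

In latent Dirichlet allocation (LDA), a document with word counts $n_j$ gives

$$g_1(x)=\sum_jn_j\log\sum_kx_k\beta_{kj},\qquad g_2(x)=(\alpha-1)\sum_k\log x_k.\tag{9}$$

We take $\varepsilon>0$ and assume that each word has positive probability under some topic. Let $\phi_{jk}=x_k^*\beta_{kj}/\sum_lx_l^*\beta_{lj}$ be the responsibility of topic $k$ for word $j$. Define the *purity* of an active topic by

$$q_k=\Big(1-\frac{\varepsilon}{x_k^*}\Big)\frac{\sum_jn_j\phi_{jk}^2+\alpha-1}{\sum_jn_j\phi_{jk}+\alpha-1}.\tag{10}$$

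Apart from the corrections involving $\alpha$ and $\varepsilon$, this is the average responsibility of a topic for its own tokens.

**Theorem 5 (Purity threshold).**

*(a) For any $K$ and $\alpha>0$, condition (H1) holds if $q_k>1/2$ for all $k\in S$.*

*(b) Let $\alpha>0$ with $\alpha\ne1$, let $p\in(0,1)$, and let $\eta>0$. There is a three-topic instance with strictly concave $f$, an interior maximizer and all $q_k>1/2-\eta$, on which the scaled remainder $\sqrt t\,(x_t-x^*+J\tau_t/t)$ of BOPE does not tend to zero in probability.*

Here $d_k=(\alpha-1)/x_k^*$. Above the threshold, and for $\alpha\ne1$, the mean implicit prior therefore favors the heaviest and the lightest active topics over those in between.

### B. THE EFFECT OF THE SECOND STREAM

If the topics have disjoint vocabularies, then $A$ is diagonal with $A_{kk}=\nu/x_k^*>0$ on $S$ (see Appendix D). By Theorem 4, the second stream then removes between 31% and 82% of the risk. Shared words can reverse this conclusion.

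**Theorem 6 (Selection can hurt).** *Let $\alpha=1/2$. There are four fixed topics on eight words with the following property. For every integer $N\ge1$, there is a document of length $8N+6$ such that, for all small $\varepsilon>0$, the objective is strictly concave, its maximizer is interior, all purities exceed $1/2$, and*

$$R_2/R_1\ge N/100.$$

Every step of BOPE is at least as good as both proposals. Nevertheless, on these documents its asymptotic risk exceeds that of either stream alone by an arbitrarily large factor, for every $p$.

## V. CASE STUDY 2: APPLICATION TO RECOMMENDER SYSTEMS

For the collaborative topic model CTMP, [1] takes $g_1$ to be the whole LDA objective and $g_2(x)=-\frac\lambda2\|x-\mu\|^2$, where $\mu$ is the latent factor of the item. Let $B^0$ be defined like $B$, with $-\nabla^2g_1(x^*)$ in place of $A$.

**Corollary 7.** *Condition (H2) holds if*

$$\lambda\min_{j\in S}(x_j^*-\varepsilon)>\max_{j,k,l\in S}(B^0_{jk}-B^0_{lk}).$$

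*Theorems 2 and 3 then apply with $d_k=\lambda(\mu_k-x_k^*)$.*

*Proof.* We have $B_{jk}=B^0_{jk}+\lambda(v_k-x^*)_j$. The last term sums to zero over $j\in S$, and equals $-\lambda(x_j^*-\varepsilon)$ for $j\ne k$. Take $\omega$ uniform. ∎

In this model, the mean implicit prior favors the topics whose offsets $\mu_k-x_k^*$ are largest and smallest.

## VI. CONCLUSION

Greedy selection among stochastic Frank–Wolfe steps takes a coordinatewise minimum of normalized errors, provided that no coordinate is starved. For BOPE this yields a tent-shaped prior, an explicit bias, and an exact measure of what the second stream gains or loses.

The results are asymptotic, and for non-concave objectives they are conditional on convergence to a regular maximizer. Theorem 5(b) shows that the expansion needs some condition on the Hessian. We have not determined the limit law when starvation occurs.

## APPENDIX A: PROOF OF THEOREM 1

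Write $\operatorname{osc}(c)=\max c-\min c$. Let $\Delta(s,s')_k$ count the times $h\in[s,s')$ with $k_h=k$.

**The noise.** We have $e_t^i(x)=\sum_{G\in\mathcal G}W_t^{i,G}\nabla_SG(x)$, where $W_t^{i,G}$ is the number of draws of $G$ minus $t$ times its probability. For $1\le s<t$, Hoeffding's inequality gives

$$\Pr\Big(|W_t^{i,G}-W_s^{i,G}|>\sqrt{2(t-s)\log t}\Big)\le2t^{-4}.$$

By Borel–Cantelli, only finitely many of these events occur. In particular, $e_t^i$ and its Lipschitz constant are $O(\sqrt{t\log t})$. Since $\|x_t-x_s\|\le C(t-s)/s$, we obtain for $2\le s<t$

$$\|e_t^i(x_t)-e_s^i(x_s)\|\le C\sqrt{(t-s)\log t}+C(t-s)\sqrt{\log s/s}.\tag{11}$$

Suppose that $f$ is strictly concave, and let $H_t=f(x^*)-f(x_t)$. Any proposed vertex $v$ satisfies $\langle\nabla f(x_t),v-x_t\rangle\ge H_t-o(1)$. Hence $tH_{t+1}\le(t-1)H_t+o(1)$, so $H_t\to0$. This proves the claim that $\Pr(\Gamma)=1$ in that case.

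**The rescaled process.** We now work on $\Gamma$, for general $f$. Since $\nabla F_t^i(x_t)\to\nabla f(x^*)$, all proposals eventually lie in $S$. Also $x_{t+1}=\frac1t\sum_{h\le t}v_{k_h}$. Thus $x_{t,k}-\varepsilon=O(1/t)$ off $S$, each index of $S$ is selected infinitely often, and $t-\ell_t\to\infty$.

Fix any constants $c_k$ and put $B'_{jk}=B_{jk}+c_k$. Let $\zeta_1=0$ and $\zeta_{t+1}=\zeta_t+\nu+c_{k_t}$, with $c_k=0$ off $S$. Define

$$u_t=t\nabla_Sf(x_t)-\zeta_t\mathbf 1,\qquad P_t^i=P(e_t^i(x_t)),\qquad\hat\tau_t=\bigwedge_iP_t^i,\qquad r_t=u_t-\hat\tau_t.$$

Taylor's formula gives $u_{t+1}=u_t-B'_{\cdot k_t}+o(1)$. All four sequences have bounded increments, because $W_t^{i,G}$ does and $|W_t^{i,G}|\,\|x_{t+1}-x_t\|$ is bounded.

The map $P$ is Lipschitz. By (11), for each $\delta>0$ there are $C$ and $t_0$ such that, for $t_0\le s\le s'\le t$,

$$\|u_{s'}-u_s+B'\Delta(s,s')\|_\infty+\max_i\|P_{s'}^i-P_s^i\|_\infty\le\delta(s'-s)+C\log t.\tag{12}$$

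**The selection rule.** For large $t$, stream $i$ proposes a maximizer of $u_t-P_t^i$. Define

$$\rho_t=\min_i\max_k(u_t-P_t^i)_k,\qquad M_t=\max_i\max_k(u_t-P_t^i)_k=\max_kr_{t,k}.$$

**Lemma 1.** *For all large $t$:*

*(a) $r_{t,k_t}\ge\rho_t$.*

*(b) $u_{t,k_t}\ge u_{t,k}-C$ for every proposed $k$, and $r_{t,k_t}\ge M_t-\hat\tau_{t,k_t}-C$.*

*(c) Some $z\in S$ has $\hat\tau_{t,z}=0$ and $r_{t,z}\le\rho_t$.*

*Proof.* (a) If stream $i$ proposed $k_t$, then $r_{t,k_t}\ge(u_t-P_t^i)_{k_t}\ge\rho_t$.

(b) Expanding the compared values of $f$ to first order, with error $O(t^{-2})$, gives the first inequality. Since $P_t^i\ge0$, it implies $u_{t,k_t}\ge\max_k(u_t-P_t^i)_k-C$ for every $i$. This gives the second.

(c) Take $i$ attaining $\rho_t$, and take $z$ with $P_{t,z}^i=0$. ∎

**The expansion.** On the window $[t-\ell_t,t]$, the quantities $r$, $\hat\tau$ and $M$ vary by $O(\ell_t)$. Any $k\in S$ is selected at some time $s$ in this window. Let $z$ be given by Lemma 1(c) at time $s$. It too is selected in the window, say at time $s'$, and $\hat\tau_{s',z}=O(\ell_t)$. By Lemma 1,

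$$r_{s,k}\ge\rho_s\ge r_{s,z}\ge r_{s',z}-O(\ell_t)\ge M_{s'}-O(\ell_t).$$

Therefore $\operatorname{osc}(r_t)=O(\ell_t)$.

Put $y=x_t-x^*$. This vector is within $O(1/t)$ of $V$, so $J\nabla_Sf(x_t)=-y+O(\|y\|^2+1/t)$. Also $\hat\tau_t-\tau_t=O(\|y\|\sqrt{t\log t})$. Hence

$$y+\frac{J\tau_t}t=-\frac{Jr_t}t+O\Big(\|y\|^2+\frac1t+\|y\|\sqrt{\frac{\log t}t}\Big).\tag{13}$$

Since $y\to0$, this first gives $\|y\|=O(\ell_t/t+\sqrt{\log t/t})$. Substituting this bound into (13), and using $\ell_t\le t$, proves (4). ∎

## APPENDIX B: PROOF OF THEOREM 2

Fix a large $t$. For $z\in S$, let $s<t$ be the last time that $z$ was selected. Put $L=L_z=t-s$ and $\Delta=\Delta(s,t)$, so that $\Delta_z=1$. We must show that every $L_z$ is $O(\log t)$.

Let $E=\delta L+C\log t$ be the bound in (12) for this window. If $z$ is the index given by Lemma 1(c) at time $t$, then $\hat\tau_{s,z}\le E$, so Lemma 1(b) gives

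$$r_{s,z}\ge M_s-E-C.\tag{14}$$

Under each condition, we treat this special index first and then all the others.

**Under (H1).** Use the constants $c_k$ of (H1). Let $\kappa_1>\kappa_2$ be the two sides of its inequality, and take $\delta=(\kappa_1-\kappa_2)/8$.

Let $D=\max_k\Delta_k/w_k$, attained at $j$. Since $\sum_kw_k=1$, we have $D\ge L$. If $j=z$, then $L\le1/w_z$, and the desired bound on $L$ holds. Otherwise let $s'\in(s,t)$ be the last time that $j$ was selected. By (12) and $B'\ge0$,

$$r_{s',j}\le M_s-\kappa_1D+E+C,\tag{15}$$

$$r_{h,z}\ge r_{s,z}-\kappa_2D-E-C\qquad(s\le h\le t).\tag{16}$$

For the same reason, each coordinate of $u-P^i$ increases by at most $E$ between $s'$ and $t$. Hence $\rho_t\le\rho_{s'}+E\le r_{s',j}+E$.

For the special index, (14)–(16) now give

$$M_s-\kappa_2D-2E-2C\le r_{t,z}\le\rho_t\le M_s-\kappa_1D+2E+C.$$

Thus $(\kappa_1-\kappa_2)L\le4E+3C$, and $L=O(\log t)$. By (14) and bounded increments,

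$$\rho_t\ge r_{t,z}\ge M_t-O(\log t).\tag{17}$$

This holds at every large time.

Now let $z$ be arbitrary. Apply (17) and Lemma 1(a) at times $s$ and $s'$. They give $r_{s,z}\ge M_s-O(\log t)$ and $r_{s',j}\ge r_{s',z}-O(\log t)$. Together with (15) and (16), these imply $(\kappa_1-\kappa_2)D\le2E+O(\log t)$. Hence $L_z=O(\log t)$.

**Under (H2).** Take $c_k=-\sum_l\omega_lB_{lk}$. Then $\omega^\top B'=0$, and for some $\kappa>0$ all off-diagonal entries of $B'$ are at most $-\kappa$. Take $\delta=\kappa/4$, and write $\bar r_t=\langle\omega,r_t\rangle\le M_t$. For any $z$, (12) gives

$$r_{t,z}-\bar r_t\ge r_{s,z}-\bar r_s+\kappa L-2E-C.\tag{18}$$

For the special index, (14) and (18) yield

$$\rho_t-\bar r_t\ge\kappa L-3E-2C\ge-O(\log t).$$

This holds at every large time. For arbitrary $z$, Lemma 1(a) therefore gives $r_{s,z}-\bar r_s\ge-O(\log t)$, and (18) becomes

$$r_{t,z}-\bar r_t\ge\kappa L_z/2-O(\log t).$$

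The $\omega$-average of the left side is zero. Since $\omega$ is positive, every $L_z$ is $O(\log t)$. ∎

## APPENDIX C: PROOFS OF THEOREMS 3 AND 4

**Theorem 3.** We use the mixing form of the central limit theorem [12]: normalized sums of i.i.d. centered variables with finite variance have the same Gaussian limit after conditioning on any fixed event of positive probability. It extends to vectors by the Cramér–Wold device. Thus $(Z_t^1,Z_t^2)/\sqrt t\Rightarrow\sigma(X,Y)$ given $\Gamma$. Since $\psi$ is continuous and positively homogeneous, Theorem 2 gives (7).

The two quadrants where $X$ and $Y$ have equal signs contribute

$$\tfrac14(a_k+b_k)\,\mathbb E\min(|X|,|Y|)$$

to the mean of $(\psi(X)\wedge\psi(Y))_k$. This does not depend on $k$.

The other two quadrants contribute $\frac12\mathbb E\min(a_k|X|,b_k|Y|)$. The identity $2\max(|s|,|s'|)=|s+s'|+|s-s'|$ gives $\mathbb E\max(a_k|X|,b_k|Y|)=\sqrt{2/\pi}\,h_k$. Their contribution is therefore $(a_k+b_k-h_k)/\sqrt{2\pi}$. Since $J$ annihilates constants, (8) follows.

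Suppose that $d$ takes an intermediate value. We have $h_k=\operatorname{osc}(d)$ at the extremes and $h_k<\operatorname{osc}(d)$ in between, so $Jh\ne0$. For equal signs, $\psi(X)\wedge\psi(Y)$ lies in the span of $\mathbf 1$ and $d$. For opposite signs, it vanishes at both extremes and is positive in between, so it lies outside that span. ∎

**Theorem 4.** Modulo constants, $\psi(z)=-zd$, so $R_1=\|d\|_*^2$. The variables $X-Y$ and $X+Y$ are independent, so $\mathbb E|X^2-Y^2|=4/\pi$ and $\mathbb E\min(X^2,Y^2)=1-2/\pi$. Splitting by signs gives

$$R_2=\Big(\frac12-\frac1\pi\Big)R_1+\frac12\,\mathbb E\big\|\,|X|a\wedge|Y|b\,\big\|_*^2.\tag{19}$$

The last term vanishes exactly when $d$ has no intermediate value. This proves the lower bound and the equality case.

If $A$ is diagonal on $S$ with positive entries, then

$$\|c\|_*^2=\Big(\sum_kA_{kk}^{-1}\Big)^{-1}\sum_{k<l}\frac{(c_k-c_l)^2}{A_{kk}A_{ll}}.$$

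Let $\Lambda(s)=\min\{|X|(s-\min d),\,|Y|(\max d-s)\}$ for $s\in[\min d,\max d]$. Fix an interior $s$, and let $I$ indicate that the first term is the smaller one. Then $\Lambda'(s)^2=X^2I+Y^2(1-I)$ almost surely.

Given $Y$, the indicator $I$ is nonincreasing in $|X|$, so $\mathbb E[X^2I]\le\mathbb EI$. Likewise $\mathbb E[Y^2(1-I)]\le1-\mathbb EI$. Hence $\mathbb E\Lambda'(s)^2\le1$, and Cauchy–Schwarz gives

$$\mathbb E(\Lambda(d_k)-\Lambda(d_l))^2\le(d_k-d_l)^2.$$

So the last term of (19) is at most $R_1/2$.

Finally, each coordinate of $\bigwedge_i\psi(X_i)$ lies between $0$ and $\operatorname{osc}(d)\min_i|X_i|$. There is $c>0$ with $\Pr(|X|>s)\le e^{-cs}$ for all $s\ge0$. Thus $\mathbb E\min_iX_i^2\le2/(cm)^2$. ∎

## APPENDIX D: PROOF OF THEOREM 5

**Part (a).** The gradient of the objective (9) is homogeneous of degree $-1$ on the positive orthant. Euler's identity gives $Ax^*=\nabla f(x^*)$, so $(Ax^*)_k=\nu$ on $S$.

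All off-diagonal entries of $A$ are nonnegative. Positive definiteness on $V$ then forces $A_{kk}>0$ for some $k\in S$, and hence $\nu>0$. Direct differentiation gives, for $k\in S$,

$$\nu x_k^*=\sum_jn_j\phi_{jk}+\alpha-1,\qquad(x_k^*)^2A_{kk}=\sum_jn_j\phi_{jk}^2+\alpha-1.$$

Thus $\nu q_k=(x_k^*-\varepsilon)A_{kk}$. If all purities exceed $1/2$, the rows of $A$ indexed by $S$ are therefore nonnegative.

Take $c_k=\nu$. Then $B'_{jk}=(Av_k)_j\ge0$, and

$$\sum_kB'_{jk}w_k=\nu,\qquad B'_{jj}w_j\ge(1-K\varepsilon)A_{jj}w_j=\nu q_j>\nu/2.$$

This is (H1).

**Part (b): the instance.** Fix $0<\gamma<\min(\eta,1/4)$. Let

$$x^0=\Big(\frac{1-2\gamma}6,\frac{1+\gamma}3,\frac12\Big),\qquad(\phi^0_{jk})=\begin{pmatrix}\frac12-\gamma&\frac12+\gamma&0\\0&\frac12&\frac12\\0&0&1\end{pmatrix},\qquad\beta_{kj}=\frac{\phi^0_{jk}}{3x_k^0}.$$

Each topic sums to one, and each word has probability $1/3$ under $x^0$. Let each word occur $N$ times.

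The matrix $\beta$ is invertible, so $g_1/N$ has a negative definite Hessian and is maximized at $x^0$. Fix a small $\varepsilon$ and let $N\to\infty$. Then $f/N$ converges to $g_1/N$ in $C^2(\Omega)$. Hence $f$ is eventually strictly concave, $x^*\to x^0$, and

$$A_{kl}/N\to A^0_{kl}=\sum_j\frac{\phi^0_{jk}\phi^0_{jl}}{x_k^0x_l^0}.$$

Apart from the factors $1-\varepsilon/x_k^0$, the three purities tend to

$$\frac12-\gamma,\qquad\bar q=\frac{(1/2+\gamma)^2+1/4}{1+\gamma}\in\Big(\frac12,\frac12+\gamma\Big),\qquad\frac56.$$

They therefore exceed $1/2-\eta$ for small $\varepsilon$ and large $N$. Moreover,

$$x_2^0(A_{12}^0-A_{22}^0)=3\big(\tfrac12+\gamma-\bar q\big)>0.$$

So for small $\varepsilon$, the difference $B_{12}-B_{22}=(Av_2)_1-(Av_2)_2$ tends to infinity with $N$. Meanwhile $d$ stays bounded, and $d_2$ lies strictly between $d_1$ and $d_3$.

By (5), each coordinate of $\hat\tau_t$ changes by at most $\sigma^2\operatorname{osc}(d)+o(1)$ per step. Fix $N$ so large that $B_{12}-B_{22}>2\sigma^2\operatorname{osc}(d)+2$. Then, at all large times,

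$$\text{selecting index 2 increases }r_{t,2}-r_{t,1}\text{ by at least }1.\tag{20}$$

**Part (b): failure of the expansion.** Suppose that the scaled remainder tends to zero in probability. By (13), so does $\operatorname{osc}(r_t)/\sqrt t$. Let $I_t$ be the set of integers in $[t,t+2\sqrt t]$. Since $r$ has bounded increments, approximating $I_t$ by a grid with a fixed number of points shows that

$$\max_{h\in I_t}\operatorname{osc}(r_h)/\sqrt t\to0\quad\text{in probability}.\tag{21}$$

Choose $z_1,z_2$ of opposite signs such that

$$\psi(z_1)_1=\psi(z_2)_3=0,\qquad0<\psi(z_1)_2<\psi(z_2)_2.$$

Consider the event that $(Z_t^1,Z_t^2)/\sqrt t$ lies in a fixed small disc around $(z_1,z_2)$. Its probability has a positive limit.

By (11) and the Lipschitz bound on $e_t^i$, we have $P_h^i=\psi(Z_t^i)+o(\sqrt t)$ in probability, uniformly on $I_t$. Here we use that $\sqrt t\,(x_t-x^*)$ is bounded in probability under our supposition. Each $P_h^i$ also has a zero coordinate. So there is $c>0$ such that, with probability bounded away from zero, the following hold throughout $I_t$:

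$$P^1_{h,1}=P^2_{h,3}=0,\qquad\min\{P^1_{h,2},\,P^1_{h,3},\,P^2_{h,1},\,P^2_{h,2}-P^1_{h,2}\}\ge c\sqrt t,\qquad\operatorname{osc}(r_h)<\frac{c\sqrt t}2.$$

On this event, $\hat\tau_h=(0,P^1_{h,2},0)$. Stream 2 proposes index 3. Stream 1 proposes whichever of 1 and 2 has the larger value of $r_h$. A proposal of index 2 is always accepted, by Lemma 1(b), because $u_{h,2}-u_{h,3}>c\sqrt t/2$.

Thus index 2 is selected only if $r_{h,2}\ge r_{h,1}$, and it is selected whenever $r_{h,2}>r_{h,1}$. There are two cases.

1. Index 2 is selected in the first half of $I_t$. By (20), it is then selected for the rest of $I_t$, and $\operatorname{osc}(r_h)$ reaches $\sqrt t-O(1)$.

2. Index 2 is not selected in the first half $[t,t')$. With $\Delta=\Delta(t,t')$, the vector $JB'\Delta=\sum_k\Delta_k(v_k-x^*)$ has second coordinate $-(t'-t)(x_2^*-\varepsilon)$. So $\operatorname{osc}(B'\Delta)\ge c'\sqrt t$ for a constant $c'>0$. By (12), $\operatorname{osc}(r_{t'}-r_t)\ge(c'-o(1))\sqrt t$.

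In both cases, the maximum in (21) exceeds a fixed positive constant. This happens with probability bounded away from zero, which contradicts (21). ∎

## APPENDIX E: PROOF OF THEOREM 6

Let $x^*=(\frac18,\frac38,\frac14,\frac14)$. Each topic gives probability $1/2$ to a private word, which occurs once in the document.

For each $i\in\{1,2\}$ and $j\in\{3,4\}$ there is also a shared word. It has probability $x_j^*$ under topic $i$ and probability $x_i^*$ under topic $j$. Its count is $n_{1j}=N$ or $n_{2j}=3N+1$. Up to a constant,

$$f(x)=\sum_{i,j}n_{ij}\log(x_ix_j^*+x_jx_i^*)+\frac12\sum_k\log x_k,$$

which is strictly concave.

The total counts of the shared words of the four topics are $s=(2N,\,6N+2,\,4N+1,\,4N+1)$. We have

$$x_k^*\,\partial_kf(x^*)=\frac{s_k+1}2=(8N+4)x_k^*,$$

so $x^*$ is the maximizer. The purities are

$$q_k=\Big(1-\frac\varepsilon{x_k^*}\Big)\frac{s_k+2}{2s_k+2},$$

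and they exceed $1/2$ for small $\varepsilon$.

For $y_k=x_k^*z_k$,

$$y^\top Ay=\frac14\sum_{i,j}n_{ij}(z_i+z_j)^2+\frac12\sum_kz_k^2,\qquad\langle d,y\rangle=-\frac14\sum_{i,j}(z_i+z_j).$$

Cauchy–Schwarz over the four pairs gives $\langle d,y\rangle^2\le y^\top Ay/N$. By (2), $R_1\le1/N$.

Next, $d=(-4,-\frac43,-2,-2)$. Hence $|X|a\wedge|Y|b=(0,0,\theta,\theta)$, where

$$\theta=\min\big(2|X|,\tfrac23|Y|\big)\ge\tfrac23\min(|X|,|Y|).$$

Take $z=(-1,-1,1,1)$. Then $y\in V$ and $y^\top Ay=2$, and the inner product of $y$ with $(0,0,\theta,\theta)$ is $\theta/2$. By (2) and (19),

$$R_2\ge\frac{\mathbb E\theta^2}{16}\ge\frac{1-2/\pi}{36}>\frac1{100}.$$

Therefore $R_2/R_1\ge N/100$. ∎
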